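# The VC Dimension of Recurrent Perceptron Mappings to Within a Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent perceptron is a linear classifier on $\mathbb R^k$ whose weights obey a linear recurrence of order $n$. We show that, uniformly for $k\ge 2n$, these classifiers have VC dimension
$$n\log_2(k/n)+(2n-1)\log_2\log_2(k/n)+O(n).$$
This improves both the upper and the lower bound of Dasgupta and Sontag. For each fixed order, it determines the VC dimension up to an additive constant. We obtain an equally precise formula for the pseudo-dimension of the corresponding real-valued maps.

## 1 Introduction

A perceptron labels an input $x\in\mathbb R^k$ by the sign of $\vec c\cdot x$, where $\vec c$ is a vector of weights. When nothing is known about $\vec c$, the number of examples needed to learn the labeling grows linearly with $k$. For long signals one therefore restricts the weights, and asks how much capacity the restricted model retains.

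### Recurrent Perceptrons

A natural restriction is that $\vec c$ be the impulse response of a linear system with $n$ states. Dasgupta and Sontag [5] studied the resulting *recurrent perceptrons*. With $k=n+q$ and logarithms in base 2, they placed the Vapnik–Chervonenkis (VC) dimension between
$$\max\Big\{n,\ n\Big\lfloor\log\Big\lfloor 1+\frac{q-1}{n}\Big\rfloor\Big\rfloor\Big\}
\qquad\text{and}\qquad
\min\{n+q,\ 18n+4n\log(q+1)\}. \tag{1}$$
Their lower bound uses polynomial interpolation, and their upper bound uses a theorem of Goldberg and Jerrum [7]. (The technical report prints $5.35$ in place of $18$. In base 2 its argument gives $4\log(8e)<18$.)

For fixed $n$, the ratio of the two bounds tends to 4. When $n$ also grows, the ratio can be unbounded: at $q\approx n\log n$ the bounds have orders $n\log\log n$ and $n\log n$.

Later work has treated other recurrent models. See [10] for networks with nonlinear activations, [6] for autoregressive threshold functions, and [11] for delta linear attention. These papers concern orders of growth. There are also general estimates for sign patterns on a variety in terms of its degree and dimension, as in [2], which are related in spirit to our upper bound. To our knowledge, (1) has remained the best published estimate for recurrent perceptrons.

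We determine the leading term and the next one, with their exact coefficients. Informally, each of the $n$ poles of the system stores $\log(k/n)$ bits. In addition, each of the $2n-1$ real parameters left after removing an overall scale stores $\log\log(k/n)$ bits. The main difficulty is to achieve this second contribution for the $n-1$ ratios between the residues at different poles.

### Sample Complexity and VC Dimension

For a class of VC dimension $\nu$, the optimal number of examples needed to reach error $\varepsilon$ with confidence $1-\delta$, in realizable distribution-free learning, has order $(\nu+\log(1/\delta))/\varepsilon$ for small $\varepsilon,\delta$. See [3, 9]. Our result therefore identifies the sample complexity of recurrent perceptrons, for all $n$ and $q$, as
$$\Theta\!\left(\frac{n\log(2+q/n)+\log(1/\delta)}{\varepsilon}\right).$$
The rest of the paper deals with the combinatorial dimensions themselves.

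## 2 Definitions and Statements of Main Results

A class $\mathcal F$ of $\{-1,1\}$-valued functions *shatters* a finite set if it produces every labeling of that set. The supremum of the sizes of shattered sets is $\mathrm{VC}(\mathcal F)$. We put $\operatorname{sign}(z)=1$ for $z>0$ and $\operatorname{sign}(z)=-1$ for $z\le0$.

Fix integers $n\ge1$ and $q\ge0$, and write throughout
$$k=n+q,\qquad L=\log(k/n).$$
Following [5], call $\vec c\in\mathbb R^k$ *$n$-recursive* if, for some real $r_1,\dots,r_n$,
$$c_j=\sum_{i=1}^n r_i\,c_{j-i},\qquad n<j\le k. \tag{2}$$
The class $\mathcal F_{n,q}$ consists of the maps $x\mapsto\operatorname{sign}(\vec c\cdot x)$ on $\mathbb R^k$ with $\vec c$ $n$-recursive.

**Theorem 1** *If $q\le n$, then $\mathrm{VC}(\mathcal F_{n,q})=n+q$. If $q\ge n$, then*
$$\boxed{\,-28n\ \le\ \mathrm{VC}(\mathcal F_{n,q})-nL-(2n-1)\log L\ \le\ 18n\,} \tag{3}$$
*and also*
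$$\mathrm{VC}(\mathcal F_{n,q})\ \ge\ n\lfloor L\rfloor+n\lfloor\log(L+1)\rfloor. \tag{4}$$

Three consequences follow. First, the VC dimension has order $n\log(2+q/n)$ over the whole range of parameters. Second, it is asymptotic to $n\log(q/n)$ whenever $q/n\to\infty$, however $n$ behaves. Third, for fixed $n$ it equals
$$n\log q+(2n-1)\log\log q+O(1).$$

For every $q\ge n$, the bound (4) exceeds the lower bound in (1) by at least $n$, and the upper bound in (3) is smaller than $18n+4n\log(q+1)$. We have not optimized the constants in (3), and (4) is the better lower bound unless $k/n$ is very large.

Section 3 proves a result on covering orthants by sums of two vectors. Section 4 uses it to prove Theorem 1. Section 5 treats real-valued outputs, where the coefficient $2n-1$ becomes $2n$.

## 3 An Abstract Result on Covering Orthants

A vector $w\in\mathbb R^\ell$ *realizes* $y\in\{-1,1\}^\ell$ if $y_jw_j>0$ for all $j$. A pair $(U,V)$ of finite subsets of $\mathbb R^\ell$ *covers* $y$ if $u+tv$ realizes $y$ for some $u\in U$, $v\in V$ and $t>0$. The pair is *complete* if it covers every $y$. Its *size* is $\max\{|U|,|V|\}$.

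A ray realizes at most $\ell+1$ sign vectors, so a complete pair has size at least $\sqrt{2^\ell/(\ell+1)}$. This can be attained up to a constant factor.

**Theorem 2** *If $\ell$ is a power of 3, there is a complete pair in $\mathbb R^\ell$ of size at most $2^8\sqrt{2^\ell/\ell}$.*

We first cover a fixed proportion of the sign vectors by a random construction, and then handle the others recursively. This strategy comes from the work of Cooper, Ellis and Kahng on asymmetric covering codes [4]. Here the sums $u+tv$ are dependent, and the recursion must keep both $U$ and $V$ small.

**Lemma 3.1** For each $\ell\ge1$ there is a pair in $\mathbb R^\ell$, of size at most $33\sqrt{2^\ell/\ell}$, that leaves at most $\frac5{16}2^\ell$ sign vectors uncovered.

*Proof.* Put $\tau=16/15$ and fix $y$. Let $u,u',v,v'$ be independent and uniform on $[-1,1]^\ell$. Let $A(u,v)$ be the event that $u+tv$ realizes $y$ for some $t\in[1,\tau]$. By symmetry, none of the probabilities below depends on $y$, so we may take $y=(1,\dots,1)$.

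Coordinate $j$ changes sign between $t=1$ and $t=\tau$ exactly when $u_jv_j<0$ and $|u_j|/\tau<|v_j|<|u_j|$. This has probability
$$\frac12\int_0^1(1-1/\tau)\,x\,dx=\frac1{64}.$$
Almost surely, the sign changes occur at distinct times and no coordinate vanishes at an endpoint. Each coordinate changes sign at most once. The segment therefore realizes $1+\ell/64$ sign vectors in expectation, and
$$\mu:=\Pr[A(u,v)]=(1+\ell/64)\,2^{-\ell}.$$

Next we bound the correlations. The event $A(u,v)$ implies, for every $j$, the event
$$A_j(u,v)=\{u_j+v_j>0\}\cup\{u_j+v_j\le0<u_j+\tau v_j\}.$$
The second set in this union has probability $1/128$, since the two directions of sign change are equally likely. Also,
$$\Pr[u_j+v_j>0,\ u_j+v_j'>0]=\frac13,$$
because this event says that $u_j$ is the largest of the independent, identically distributed numbers $u_j,-v_j,-v'_j$. Hence
$$\Pr[A_j(u,v)\cap A_j(u,v')]\le\frac13+\frac1{64}<2^{-3/2}.$$
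The coordinates are independent, so $\Pr[A(u,v)\cap A(u,v')]\le2^{-3\ell/2}$. The same argument gives $\Pr[A(u,v)\cap A(u',v)]\le2^{-3\ell/2}$.

Now form each of $U$ and $V$ from
$$N=\Big\lceil32\sqrt{2^\ell/\ell}\,\Big\rceil\le33\sqrt{2^\ell/\ell}$$
uniform vectors, all chosen independently. Let $Z$ count the pairs $(u,v)\in U\times V$ for which $A(u,v)$ occurs. Events that share no vector are independent. Thus
$$\mathbb EZ=N^2\mu,\qquad \operatorname{Var}Z\le N^2\mu+2N^3\,2^{-3\ell/2}.$$
Chebyshev's inequality gives
$$\Pr[Z=0]\le\frac1{N^2\mu}+\frac{2\cdot2^{-3\ell/2}}{N\mu^2}
\le\frac{\ell}{1024(1+\ell/64)}+\frac{\sqrt\ell}{16(1+\ell/64)^2}
\le\frac1{16}+\frac14 .$$
The last step uses $1+\ell/64\ge\max\{1,\sqrt\ell/4\}$. The expected number of uncovered sign vectors is therefore at most $\frac5{16}2^\ell$, and some choice of $U,V$ does at least this well. ∎

*Proof of Theorem 2.* For $\ell=1$, take $U=\{-1,1\}$ and $V=\{0\}$.

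Suppose that $(U_1,V_1)$ is a complete pair of the stated size in $\mathbb R^\ell$. Let $(U_0,V_0)$ be given by Lemma 3.1, let $E$ be the set of sign vectors that it leaves uncovered, and put $S=\{-1,1\}^\ell$. In $\mathbb R^{3\ell}$ define
$$\begin{aligned}
U&=(U_0\times S\times\{0\})\ \cup\ (S\times U_0\times\{0\})\ \cup\ (E\times\{0\}\times U_1),\\
V&=(V_0\times\{0\}\times S)\ \cup\ (\{0\}\times V_0\times S)\ \cup\ (\{0\}\times E\times V_1).
\end{aligned}$$
Let $y=(y^1,y^2,y^3)\in S^3$. There are three cases.

- If $y^1\notin E$, realize $y^1$ by $u+tv$ using $(U_0,V_0)$. Then $(u,y^2,0)+t(v,0,y^3)$ realizes $y$.
- If $y^2\notin E$, realize $y^2$ by $u+tv$ using $(U_0,V_0)$. Then $(y^1,u,0)+t(0,v,y^3)$ realizes $y$.
- If $y^1,y^2\in E$, realize $y^3$ by $u+tv$ using $(U_1,V_1)$. Then $(y^1,0,u)+t(0,y^2,v)$ realizes $y$.

So $(U,V)$ is complete. Its size is at most
$$2^\ell\Big(2\cdot33+\frac5{16}\cdot2^8\Big)\sqrt{\frac{2^\ell}{\ell}}
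=146\sqrt3\,\sqrt{\frac{2^{3\ell}}{3\ell}}.$$
Since $146\sqrt3<2^8$, this completes the induction. ∎

We also need a covering in which the direction of a ray may depend on its starting point. This is easier, and follows from Hamming's code construction [8] after a change of basis. For $z\in\{-1,1\}^\ell$, define $z^*\in\mathbb R^\ell$ by $z^*_j=-z_j/j$.

**Lemma 3.2** Let $\ell\ge1$ and $h=\lfloor\log\ell\rfloor$. There is a set $C_\ell\subseteq\{-1,1\}^\ell$, with $|C_\ell|=2^{\ell-h}$ and $C_\ell=-C_\ell$, that has the following property. Each $y\in\{-1,1\}^\ell$ is obtained from some $z\in C_\ell$ by negating the first $i$ coordinates, for some $1\le i\le\ell$. In particular, $z+(i+\frac12)z^*$ realizes $y$.

*Proof.* Identify the multiplicative group $\{-1,1\}^\ell$ with $\mathbb F_2^\ell$. The indicator vectors $\pi_i$ of the sets $\{1,\dots,i\}$, for $1\le i\le\ell$, form a basis. Since $2^h\le\ell$, there is a linear map to $\mathbb F_2^h$ that sends $\pi_\ell$ to zero and takes every value in $\mathbb F_2^h$ on this basis.

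Let $C_\ell$ be its kernel. It has $2^{\ell-h}$ elements, and it is closed under negation because it contains $\pi_\ell$. Each $y$ has the same image as some $\pi_i$, so $y+\pi_i\in C_\ell$. Finally, coordinate $j$ of $z+(i+\frac12)z^*$ is $z_j\big(1-(i+\frac12)/j\big)$, which has the required sign. ∎

## 4 Proof of Main Result

The upper bound rests on the following theorem of Warren.

**Fact 4.1** ([12]; see also [1]) Consider $M\ge d$ real polynomials in $d$ variables, each of degree at most $D$, where $D\ge1$. The set of points of $\mathbb R^d$ at which none of them vanishes has at most $(4eDM/d)^d$ connected components. □

We need a weighted form, analogous to the weighted Bézout theorem. Give the variables $\theta_1,\dots,\theta_d$ positive integer weights $\omega_1,\dots,\omega_d$. The *weighted degree* of a polynomial is the largest value of $\sum_j\omega_ja_j$ over its monomials $\prod_j\theta_j^{a_j}$.

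**Lemma 4.2** Suppose that $f_1,\dots,f_m$ have weighted degree at most $D$, and that all $\omega_j\le D$. Then the number of vectors $(\operatorname{sign}f_i(\theta))_{i=1}^m$, for $\theta\in\mathbb R^d$, is at most
$$\frac{\big(4eD(1+m/d)\big)^d}{\omega_1\cdots\omega_d}.$$

*Proof.* Choose one witness $\theta$ for each sign vector. For small $\eta>0$, each $f_i-\eta$ is nonzero at every witness and has the same sign there as $f_i$. Choose $R$ so that all witnesses lie in $(-R,R)^d$.

Let $T_\omega$ be the Chebyshev polynomial of degree $\omega$. The zeros of $T'_\omega$ divide the real line into $\omega$ open intervals, and each number in $(-1,1)$ has one preimage under $T_\omega$ in each interval. Put
$$\Phi(s)=\big(RT_{\omega_1}(s_1),\dots,RT_{\omega_d}(s_d)\big),$$
and consider the $m+d$ polynomials $f_i(\Phi(s))-\eta$ and $T'_{\omega_j}(s_j)$. All have ordinary degree at most $D$.

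Each witness has $\omega_1\cdots\omega_d$ preimages under $\Phi$, and none of these polynomials vanishes at any of them. Two preimages of the same witness are separated by the zero set of some $T'_{\omega_j}(s_j)$. Preimages of different witnesses give opposite signs to some $f_i\circ\Phi-\eta$. So all the preimages lie in different components, and Fact 4.1 gives the bound. ∎

To apply this to (2), give $r_i$ weight $i$, and give each initial value $c_1,\dots,c_n$ weight $k$. By induction on $j$, the entry $c_j$ is a linear form in $c_1,\dots,c_n$ whose coefficients are polynomials in the $r_i$ of weighted degree at most $j-1$. Hence, for any fixed input $x$,
$$\vec c\cdot x\ \text{ has weighted degree at most }2k. \tag{5}$$

**Lemma 4.3** If $q\ge n$, then $\mathrm{VC}(\mathcal F_{n,q})\le nL+(2n-1)\log L+18n$.

*Proof.* Suppose that $m\ge1$ inputs are shattered, and put $d=2n-1$. If all initial values vanish, then $\vec c=0$, which accounts for one labeling. Otherwise, a positive rescaling makes one initial value equal to $\pm1$. This leaves $2n$ cases. Each has $d$ variables, whose weights have product $n!\,k^{n-1}$.

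By Lemma 4.2, (5), and $n!\ge(n/e)^n$,
$$2^m\le1+2n\,\frac{\big(8ek(1+m/d)\big)^d}{n!\,k^{n-1}}
\le\frac{2n+1}{8e}\,(64e^3)^n\,2^{nL}\,(1+m/d)^d.$$
Now $(2n+1)/(8e)\le(3/2)^n$ and $96e^3<2^{11}$. Therefore
$$m\le nL+11n+d\log(1+m/d). \tag{6}$$

For $a>0$, the quantity $d\log(1+a/d)$ increases with $d$. Writing $\rho=m/n$ and using $L\ge1$, we get
$$\rho\le12L+2\log(1+\rho/2).$$
For $\rho\ge19$, the last term is at most $0.36\rho$. So $\rho\ge19L$ would imply $\rho\le18.75L$, a contradiction. Thus $m<19nL$, and
$$d\log(1+m/d)\le d\log L+d\log(1+19n/d)\le d\log L+2n\log(10.5).$$
Since $2\log(10.5)<7$, substitution in (6) proves the lemma. ∎

We turn to the lower bounds. As in [5], we regard an input as a polynomial that is evaluated at the poles of the system. The next lemma lets each pole choose a ray from a list, together with a position on that ray.

Let $P_1,\dots,P_n$ be finite sets of pairs $(a,b)\in\mathbb R^m\times\mathbb R^m$. Call a vector *admissible* if it has the form
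$$w=\sum_{i=1}^n\alpha_i(a_i+t_ib_i),\qquad (a_i,b_i)\in P_i,\quad t_i>0,\quad\alpha_i\in\mathbb R. \tag{7}$$

**Lemma 4.4** Suppose that $2\sum_i|P_i|\le k$. For every finite set $W$ of admissible vectors and every $\eta>0$, there is an $m\times k$ matrix $X$ such that each $w\in W$ satisfies $\|X\vec c-w\|_\infty<\eta$ for some $n$-recursive $\vec c$.

Consequently, if admissible vectors realize all of $\{-1,1\}^m$, then $\mathrm{VC}(\mathcal F_{n,q})\ge m$.

*Proof.* List the members of the disjoint union of the $P_i$ as $(a^\nu,b^\nu)$, for $1\le\nu\le N$. Choose distinct numbers $\zeta_\nu\in(0,1)$. For $\epsilon>0$, put
$$\gamma_\epsilon(\lambda)=\sum_{\nu=1}^N\left(\frac{\epsilon\,a^\nu}{\lambda-\zeta_\nu}+\frac{\epsilon^2\,b^\nu}{(\lambda-\zeta_\nu)^2}\right),
\qquad \Delta(\lambda)=\prod_{\nu=1}^N(\lambda-\zeta_\nu)^2.$$
The product $\Delta\gamma_\epsilon$ is a vector of polynomials of degree at most $2N-1\le k-1$. So there is an $m\times k$ matrix $X_\epsilon$ with
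$$\Delta(\lambda)\gamma_\epsilon(\lambda)=X_\epsilon\,(1,\lambda,\dots,\lambda^{k-1})^{\mathsf T}.$$
For fixed $t>0$ and $\nu$,
$$\gamma_\epsilon(\zeta_\nu+\epsilon/t)\longrightarrow t\,(a^\nu+tb^\nu)\qquad\text{as }\epsilon\to0.$$
Indeed, the $\nu$th summand equals the right-hand side, and the other summands tend to zero.

Given $w$ as in (7), let $\nu_i$ be the index of $(a_i,b_i)$ and put $\lambda_i=\zeta_{\nu_i}+\epsilon/t_i$. For small $\epsilon$ we have $\Delta(\lambda_i)>0$, so we may define
$$c_j=\sum_{i=1}^n\frac{\alpha_i}{t_i\,\Delta(\lambda_i)}\,\lambda_i^{j-1},\qquad 1\le j\le k.$$
This sequence satisfies the recurrence with characteristic polynomial $\prod_i(\lambda-\lambda_i)$, so it is $n$-recursive. Moreover,
$$X_\epsilon\vec c=\sum_{i=1}^n\frac{\alpha_i}{t_i}\,\gamma_\epsilon(\lambda_i)\longrightarrow w.$$
Since $W$ is finite, one value of $\epsilon$ works for all its members.

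For the last assertion, let $W$ consist of one realizing vector for each sign vector. Take $\eta$ smaller than the absolute values of all their coordinates. Then all $2^m$ labelings occur on the rows of $X$, so these rows are distinct and form a shattered set. ∎

From now on, put $B=\lfloor L\rfloor-1$. When $q\ge n$ we have $B\ge0$, and the hypothesis of Lemma 4.4 holds as soon as every $|P_i|\le2^B$.

**Lemma 4.5** If $q\ge n$, then $\mathrm{VC}(\mathcal F_{n,q})\ge n\lfloor L\rfloor+n\lfloor\log(L+1)\rfloor>nL$.

*Proof.* Put $h=\lfloor\log(L+1)\rfloor\ge1$ and $\ell=2^h\le\lfloor L\rfloor+1$. Then $f=\lfloor L\rfloor+h-\ell$ is nonnegative. Let $C^+$ contain one member of each pair $\{z,-z\}$ in $C_\ell$.

Use $n$ disjoint blocks of $\ell+f$ coordinates. Let $P_i$ consist of the pairs that vanish outside block $i$ and are given there by
$$a=(z,\sigma),\quad b=(z^*,0),\qquad z\in C^+,\quad\sigma\in\{-1,1\}^f.$$
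There are $2^{\ell-h-1+f}=2^B$ such pairs. By Lemma 3.2 and the identity $(-z)^*=-z^*$, the vectors $\pm(a+tb)$ with $t>0$ realize every sign vector on the block. Lemma 4.4 now applies with $m=n(\ell+f)=n(\lfloor L\rfloor+h)$. ∎

This construction does not use the magnitudes of the $\alpha_i$. Theorem 2 lets us store further bits in each ratio $\alpha_{i+1}/\alpha_i$.

**Lemma 4.6** If $q\ge n$, then $\mathrm{VC}(\mathcal F_{n,q})\ge nL+(2n-1)\log L-28n$.

*Proof.* If $\log L\le14$, this follows from Lemma 4.5. Assume that $\log L>14$, and let $\ell$ be the largest power of 3 with $3\ell\le L$. Then $\ell>L/9$, so
$$\log\ell>\log L-3.2>10.$$
Put $h=\lfloor\log\ell\rfloor$ and $\beta=\lceil8+(\ell-\log\ell)/2\rceil$. Theorem 2 gives a complete pair $(U,V)$ in $\mathbb R^\ell$ of size at most $2^\beta$. Note that $2\beta\le\ell-\log\ell+18$.

Let $\kappa_i\le2$ be the number of neighbors of $i$ in the path $1,2,\dots,n$, so that $\sum_i\kappa_i=2(n-1)$. Define
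$$f_i=B-(\ell-h)-\kappa_i\beta.$$
Since $B\ge3\ell-1$,
$$f_i\ge\ell+h+\log\ell-19\ge\ell. \tag{8}$$

We divide the coordinates of $\mathbb R^m$ into three kinds of disjoint blocks:

- code blocks $H_1,\dots,H_n$, each of length $\ell$;
- link blocks $G_1,\dots,G_{n-1}$, each of length $\ell$;
- free blocks $F_1,\dots,F_n$, where $F_i$ has length $f_i$.

The set $P_i$ consists of all pairs of the following form. The entries $z,\sigma,u,v$ range independently over the indicated sets, and a column is omitted when its block does not exist.

| | $H_i$ | $F_i$ | $G_i$ | $G_{i-1}$ | elsewhere |
|---|---|---|---|---|---|
| $a$ | $z\in C_\ell$ | $\sigma\in\{-1,1\}^{f_i}$ | $u\in U$ | $v\in V$ | $0$ |
| $b$ | $z^*$ | $0$ | $0$ | $0$ | $0$ |

Thus $|P_i|\le2^{\ell-h+f_i+\kappa_i\beta}=2^B$.

Write $z^{(i)},\sigma^{(i)},u^{(i)},v^{(i)}$ for the choices made in $P_i$. The restrictions of the vector (7) to $H_i$, $F_i$ and $G_i$ are, respectively,
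$$\alpha_i\big(z^{(i)}+t_i\,(z^{(i)})^*\big),\qquad
\alpha_i\sigma^{(i)},\qquad
\alpha_iu^{(i)}+\alpha_{i+1}v^{(i+1)}.$$

Let $y\in\{-1,1\}^m$ be given. Use Lemma 3.2 to choose $z^{(i)}$ and $t_i$ for its restriction to $H_i$. Let $\sigma^{(i)}$ be its restriction to $F_i$. By completeness of $(U,V)$, choose $u^{(i)}$, $v^{(i+1)}$ and $\tau_i>0$ so that $u^{(i)}+\tau_iv^{(i+1)}$ realizes its restriction to $G_i$. Each variable is chosen exactly once. Finally, take any $\alpha_1>0$ and set $\alpha_{i+1}=\tau_i\alpha_i$. The resulting admissible vector realizes $y$.

Lemma 4.4 gives $\mathrm{VC}(\mathcal F_{n,q})\ge m$, where
$$\begin{aligned}
m&=(2n-1)\ell+\sum_if_i\;=\;nB+nh+(n-1)(\ell-2\beta)\\
&\ge n(L-2)+n(\log\ell-1)+(n-1)(\log\ell-18)\\
&\ge nL+(2n-1)\log L-28n+18.
\end{aligned} \tag{9}$$
This proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 4.3, 4.5 and 4.6 give (3) and (4).

Now let $q\le n$. A sequence of length $2n$ is $n$-recursive whenever the matrix $(c_{n+j-i})_{i,j=1}^n$ is nonsingular, since (2) can then be solved for the $r_i$. The determinant is a nonzero polynomial, so such sequences are dense in $\mathbb R^{2n}$. Their truncations are $n$-recursive and dense in $\mathbb R^k$. Hence the $k$ unit vectors are shattered. No larger set is shattered, because the class of all perceptrons on $\mathbb R^k$ has VC dimension $k$. ∎

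**Remark 4.7** For small $\epsilon$, the poles $\lambda_i$ in Lemma 4.4 are distinct and lie in $(0,1)$. So (3) and (4) also hold for the subclass of stable systems with distinct real poles. Allowing complex, repeated or unstable poles increases the VC dimension by only $O(n)$. □

## 5 Pseudo-Dimension Bounds

Let $\mathcal F'_{n,q}$ be the class of real-valued maps $x\mapsto\vec c\cdot x$ with $\vec c$ $n$-recursive. For $p>0$, let $\mathrm{PD}_p(\mathcal F'_{n,q})$ denote its pseudo-dimension with respect to the loss $|\xi_1-\xi_2|^p$, in the sense of [5]. This is the VC dimension of the class of maps
$$(x,\xi,\theta)\mapsto\operatorname{sign}\big(|\vec c\cdot x-\xi|^p-\theta\big)$$
on $\mathbb R^k\times\mathbb R\times\mathbb R$.

For integer $p$, the upper bound in [5] is $4n\log(p(q+1))+O(n)$. Our method gives matching upper and lower bounds that do not depend on $p$. The overall scale of $\vec c$ now matters, and contributes one more term $\log L$.

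**Theorem 3** *For all $q\ge n$ and $p>0$,*
$$-28n\ \le\ \mathrm{PD}_p(\mathcal F'_{n,q})-nL-2n\log L\ \le\ 20n.$$

*Proof.* A triple with $\theta<0$ has a constant label, so it belongs to no shattered set. If $\theta\ge0$, the label is $1$ exactly when $\vec c\cdot x$ lies outside $[\xi-\theta^{1/p},\xi+\theta^{1/p}]$. Every compact interval arises in this way. We may therefore regard an example as an input together with a compact interval.

For the upper bound, suppose that $m$ examples are shattered. Their labels are determined by the signs of $2m$ polynomials, one for each endpoint, in the $2n$ variables $c_1,\dots,c_n,r_1,\dots,r_n$. Lemma 4.2 and (5) give
$$2^m\le\frac{\big(8ek(1+m/n)\big)^{2n}}{n!\,k^n}\le2^{11n+nL}(1+m/n)^{2n}.$$
Thus $\rho=m/n$ satisfies $\rho\le L+11+2\log(1+\rho)$. For $\rho\ge21$, the last term is at most $0.425\rho$. Since $L+11\le12L$ and $12/0.575<21$, it follows that $\rho<21L$. Hence
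$$\rho\le L+11+2\log(22L)\le L+2\log L+20.$$

For the lower bound, observe that the interval $[-M,0]$ reproduces the sign function on any given finite set of values, once $M$ is large. So $\mathrm{PD}_p(\mathcal F'_{n,q})\ge\mathrm{VC}(\mathcal F_{n,q})>nL$, which settles the case $\log L\le14$.

For $\log L>14$, we modify the construction of Lemma 4.6, where $\alpha_1>0$ was arbitrary. Shorten $F_1$ by $\ell-h$ coordinates, as (8) permits, and add a block $H_0$ of length $\ell$. Each pair in $P_1$ now involves one more independent choice $z\in C_\ell$. On $H_0$, its second vector is zero and its first vector is $\hat z$, where
$$\hat z_j=\begin{cases}1/j&\text{if }z_j=1,\\(\ell+1)/j&\text{if }z_j=-1.\end{cases}$$
The pairs in $P_2,\dots,P_n$ vanish on $H_0$. We still have $|P_i|\le2^B$ for all $i$.

Attach the interval $[1,\ell+1]$ to each coordinate of $H_0$. Take $\alpha_1=i+\frac12$, where $1\le i\le\ell$. The value $\alpha_1\hat z_j$ at coordinate $j$ behaves as follows.

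- If $z_j=1$, it is below $1$ for $j>i$, and lies in $(1,\ell+1)$ for $j\le i$.
- If $z_j=-1$, it lies in $(1,\ell+1)$ for $j>i$, and is above $\ell+1$ for $j\le i$.

The labeling of $H_0$ is thus $z$ with its first $i$ coordinates negated. By Lemma 3.2, every labeling of $H_0$ occurs. Whichever $\alpha_1$ this requires, the argument of Lemma 4.6 realizes any prescribed signs on the other blocks.

Choose one such admissible vector for each labeling of all the coordinates. Attach the interval $[-M,0]$ to the coordinates outside $H_0$, with $M$ larger than the absolute value of every entry of the chosen vectors. No entry is an endpoint of its interval, so a sufficiently close approximation in Lemma 4.4 preserves all the labels.

The number of shattered examples is $m+h$, with $m$ as in (9). Since $h\ge\log L-4.2$, this is at least $nL+2n\log L-28n$. ∎
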